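# ScaleMix: Tuning-Free Online Metric Learning from Triplets with Sharp Loss Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Online metric learning lets a retrieval system follow a growing database. The loss bound for the passive-aggressive learner of BodyPrint depends on a parameter whose best value is known only in hindsight. We give a learner, *ScaleMix*, that has no such parameter. It receives a bound $R$ on the squared Frobenius norms of the triplet matrices, and it commits to a positive semidefinite (PSD) matrix before each triplet. Against every PSD competitor $Q$ at once, its cumulative squared hinge loss is at most the best-tuned BodyPrint bound plus one additive term, of order $(1+\sqrt R\|Q\|_{op})^2$ times a logarithm. In high dimension, no learner can reduce this term by more than a constant factor in the worst case. In fixed dimension $d$, the same learner has regret at most $(1+o(1))\frac{d(d+1)}2(1+\sqrt R\|Q\|_{op})^2\ln T$, and this constant is minimax optimal. The explicit algorithm uses an upper bound on the horizon, which affects its running time but not its guarantees.

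## 1. Introduction

Many matching systems learn a Mahalanobis distance from triplets $(x_i,x_i^+,x_i^-)$ in $\mathbb R^d$, each stating that $x_i$ is closer to $x_i^+$ than to $x_i^-$. In the online version, the learner chooses $M_i\succeq0$, then receives triplet $i$ and pays $\ell_i^2(M_i)$. Here

$$\ell_i(M)=[1-\langle M,V_i\rangle]_+,\qquad V_i=(x_i-x_i^-)(x_i-x_i^-)^T-(x_i-x_i^+)(x_i-x_i^+)^T .$$

Assume $\|V_i\|_F^2\le R$ throughout, with $R>0$. For a competitor $Q\succeq0$, write

$$\hat L=\sum_{i=1}^T\ell_i^2(M_i),\quad L=\sum_{i=1}^T\ell_i^2(Q),\quad D=\sqrt R\,\|Q-I\|_F,\quad B=1+\sqrt R\,\|Q\|_{op}.$$

The *regret* is $\hat L-L$. Wang *et al.* [18] prove two theorems in this setting. Their first learner has $\hat L\le D^2$ when $L=0$. Their second, with aggressiveness $C$, has

$$\hat L\le(1+2CR)\,L+\Big(1+\frac1{2CR}\Big)D^2. \tag{1}$$

For fixed $C$, this allows regret linear in $L$. The infimum of the right side over $C$ is

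$$U=(\sqrt L+D)^2=L+2D\sqrt L+D^2,$$

but the best $C$ depends on the competitor and on data not yet seen.

We keep the protocol and the loss of [18]. With $n=d(d+1)/2$, we construct one learner that is given $R$ and satisfies, for all $Q\succeq0$ simultaneously,

$$\hat L\le U+O\Big(B^2\ln\big(2+\tfrac U{B^2}\big)\Big),\qquad \hat L\le L+nB^2\ln\big(2+\tfrac L{nB^2}\big)+O\Big(B^2\big(n+\ln\ln(3+\tfrac L{nB^2})\big)\Big).$$

The first bound matches (1) at its best $C$, up to the additive term. That term is negligible against $2D\sqrt L+D^2$ when $D/B\to\infty$, and also when $L\to\infty$ for a fixed $Q\ne I$. The second bound makes the regret logarithmic in $L$. We prove that the additive term of the first bound is necessary in high dimension, and that the coefficient $nB^2$ of the second is optimal in every fixed dimension.

Two ideas drive the upper bounds. First, a triplet matrix has at most one positive and one negative eigenvalue, so the size of the losses is controlled by the operator norm of the metric. Second, learners working at all the scales $2^k$ can be merged with regret $O(4^k)$ against the learner of scale $2^k$. This cost contains no logarithm of the scale, the number of scales, or the horizon.

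## 2. Related Work

The learners of [18] descend from POLA [16] and the passive-aggressive family [4]. LEGO [11] uses a LogDet regularizer instead. For regression, the tuned bound $U$ and its optimality go back to Cesa-Bianchi, Long and Warmuth [3]. Self-confident learning rates [1] remove the need to know $L$, given a bound on the competitor.

When neither quantity is known, the closest result is that of Jacobsen and Cutkosky [10]. They treat general smooth losses on unbounded domains, and their regret has the form $D^2+D\sqrt L$ up to logarithmic factors and lower-order terms. The recent gradient-variation bounds of Zhao *et al.* [19] also carry logarithmic factors. For linear losses, such a factor is unavoidable if the regret against the origin must stay bounded [17]. For the loss studied here, we remove these factors and obtain the optimal constant $2$ in front of $D\sqrt L$. Mayo, Hadiji and van Erven [13] showed earlier that curvature makes adaptation cheap. Their regression forecasts are formed after the instance is seen, whereas our matrix is fixed beforehand and its loss has no prior bound.

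Logarithmic regret on a known bounded domain is due to Hazan, Agarwal and Kale [8], with small-loss versions in [14]. On a Frobenius ball, their coefficient is of order $n(1+\sqrt R\|Q\|_F)^2$. Ours can be smaller by a factor of order $d$, needs no radius, and is exact.

Our merging rule builds on weighted averaging [12], multi-scale entropies [2, 5], and mixability with respect to a general entropy [15]. To our knowledge, the regularizer in Section 4.1 and its guarantee are new. The lower bounds use the van Trees inequality [7], as in [6]. They also use a mixture of frequent small and rare large instances, as in [9].

## 3. Learners for a Known Scale

For $\beta\ge1$, put $\Lambda=(\beta-1)/\sqrt R$ and

$$\mathcal K(\beta)=\{M:\ 0\preceq M\preceq\Lambda I\}.$$

Thus $Q\in\mathcal K(\beta)$ exactly when $B\le\beta$. A triplet matrix has the form $V=\nu_+uu^T-\nu_-vv^T$, with $u,v$ unit vectors, $\nu_\pm\ge0$ and $\nu_+^2+\nu_-^2=\|V\|_F^2\le R$. Hence

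$$-\Lambda\nu_-\le\langle M,V\rangle\le\Lambda\nu_+\quad\text{and}\quad 1-\langle M,V\rangle\le\beta\qquad\text{for }M\in\mathcal K(\beta). \tag{2}$$

Both learners below start at $M_1=\min(1,\Lambda)I$, the projection of $I$ onto $\mathcal K(\beta)$. We abbreviate $\ell_i=\ell_i(M_i)$.

The first learner, $\mathrm{PA}(\beta,\omega)$, is a fixed-step version of the update in [18], with $\omega$ in the role of $2CR$. Put $\eta=\omega/(1+\omega)$, and $\eta=1$ if $\omega=\infty$. The learner forms $M_i+(\eta\ell_i/R)V_i$ and clips its eigenvalues to $[0,\Lambda]$.

**Lemma 1.** *Let $Q\in\mathcal K(\beta)$. For $0<\omega<\infty$, $\mathrm{PA}(\beta,\omega)$ has $\hat L\le(1+\omega)L+(1+1/\omega)D^2$. If $L=0$, then $\mathrm{PA}(\beta,\infty)$ has $\hat L\le D^2$.*

The second learner, $\mathrm{NS}(\beta)$, is the online Newton step [8] on the $n$-dimensional space of symmetric matrices. Starting from the operator $A_0=R\cdot\mathrm{Id}$, it sets

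$$A_i=A_{i-1}+\frac{\ell_i^2}{\beta^2}\,V_i\otimes V_i,\qquad M_{i+1}=\operatorname*{argmin}_{M\in\mathcal K(\beta)}\big\|M-M_i-\ell_iA_i^{-1}V_i\big\|_{A_i}.$$

**Lemma 2.** *For $Q\in\mathcal K(\beta)$, $\mathrm{NS}(\beta)$ has $\hat L\le L+n\beta^2\big(\ln(2+\frac L{n\beta^2})+\frac32\big)$.*

All proofs are given in the supplement that follows the references.

## 4. Learning the Metric without Tuning

### 4.1. Merging Across Scales

Suppose that in round $i$ we are handed matrices $Z_{k,i}\in\mathcal K(2^k)$ for $k=0,\dots,J$, where $J\ge1$. Write $S_{k,i}=\sum_{t\le i}\ell_t^2(Z_{k,t})$. Ordinary exponential weights would need a temperature of order $4^J$, which is too costly against the small scales. We use one entropy for each scale, and switch it on only when the mixture reaches that scale.

For a probability vector $p=(p_0,\dots,p_J)$, let $b(p)=\sum_k2^kp_k$ and $P_j=\sum_{k\le j}p_k$. With $0\ln0=0$, define for $j=-1,\dots,J-1$

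$$\psi_j(p)=\sum_{k>j}2^{k-j}p_k\ln(4^{k-j}p_k)+P_j\ln P_j+2^{-j}b(p)-1,\qquad \Psi=128\sum_{j=-1}^{J-1}4^j[\psi_j]_+ .$$

The function $\Psi$ is convex and nonnegative. We predict with

$$p^{(i)}=\operatorname*{argmin}_p\Big\{\sum_kp_kS_{k,i-1}+\Psi(p)\Big\},\qquad M_i=\sum_kp^{(i)}_kZ_{k,i}. \tag{3}$$

**Proposition 1.** *For every $T$ and every $k\le J$, the rule (3) satisfies $\hat L\le S_{k,T}+500\cdot4^k$.*

### 4.2. The Online Learner

**Algorithm 1: ScaleMix.** The inputs are $R$ and a horizon bound $N\ge2$. Set $J=\lceil\frac12\log_2N\rceil$.

1. Level $0$ always outputs $Z_{0,i}=0$.
2. Each level $j=1,\dots,J$ runs the following copies, where $r$ and $m$ are integers. Their prior weights $\pi$ sum to at most $1$.
   - $\mathrm{PA}(2^j,\infty)$, with $\pi=1/4$.
   - $\mathrm{PA}(2^j,2^{m/2^r})$ for $0\le r\le J$ and $|m|\le2^r\log_2(12N)$, with $\pi=\frac1{24}4^{-r}(1+|m|2^{-r})^{-2}$.
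   - $\mathrm{NS}(2^{j-1}(1+m2^{-r}))$ for $0\le r\le\lceil\log_2\ln(4N+2)\rceil$ and $1\le m\le2^r$, with $\pi=4^{-r-1}$.
3. The output $Z_{j,i}$ of level $j$ is the average of its copies' matrices. A copy whose past squared losses total $S$ has weight proportional to $\pi\exp(-S/(2\cdot4^j))$.
4. Predict with (3). Then pass triplet $i$ to every copy.

Each $M_i$ is PSD and depends only on earlier triplets. Below, $c$ is an absolute constant, independent of $d$, $R$ and $N$.

#### 4.2.1 Separable Case

**Theorem 1.** *Let $T\le N$ and $\|V_i\|_F^2\le R$ for all $i$. If some $Q\succeq0$ has $L=0$, then ScaleMix satisfies*

$$\hat L\le D^2+cB^2 .$$

Since $B\le1+\sqrt R+D$, the extra term is $O(1+R+D^2)$. It is $o(D^2)$ when $D/B\to\infty$.

#### 4.2.2 Inseparable Case

**Theorem 2.** *Let $T\le N$ and $\|V_i\|_F^2\le R$ for all $i$. For every $Q\succeq0$, ScaleMix satisfies both*

$$\hat L\le U+cB^2\ln\Big(2+\frac U{B^2}\Big) \tag{4}$$

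*and*

$$\hat L\le L+nB^2\ln\Big(2+\frac L{nB^2}\Big)+cB^2\Big(n+\ln\ln\Big(3+\frac L{nB^2}\Big)\Big). \tag{5}$$

In particular, (4) gives regret $O(\bar D\sqrt L+\bar D^2)$ with $\bar D=1+\sqrt R+D$, with no logarithmic factor.

### 4.3. Remark on the Learner

*Cost.* A round requires $O(\sqrt N\log^2N)$ eigendecompositions, $O(\log^2N)$ Newton projections, and one convex program in $O(\log N)$ variables. We assume that these are solved exactly. A lighter version keeps only $\mathrm{PA}(2^j,\infty)$ and the PA copies with $r=0$, and needs $O(\log^2N)$ eigendecompositions. The same proofs show that it satisfies Theorem 1, and (4) with an extra term $D\sqrt L/8$.

*The horizon.* There is also a learner that satisfies both theorems for all $T$, although our argument for it is not constructive. Proposition 1 with $k=0$ bounds the loss after $i$ rounds by $i+500$. The next triplet matrix could be $-\sqrt R\,uu^T$ for any unit $u$, so $(1+\sqrt R\|M_i\|_{op})^2\le i+500$ for every $N\ge i$. By Tychonoff's theorem, the strategies have a pointwise cluster point as $N\to\infty$. Each inequality involves finitely many predictions continuously, so the cluster point inherits it.

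*Knowledge of $R$.* The learners of [18] do not use $R$, but no learner can satisfy (4) for all $T$ without it. Fix $\lambda>2\sqrt d$ and repeat $V=e_1e_1^T/\lambda$. Bound (4) with $Q=\lambda I$ keeps the total loss bounded, so some $M_i$ has $e_1^TM_ie_1\ge\lambda/2$. In that round present $V_i=-\sqrt R\,e_1e_1^T$, and let $R\to\infty$. The learner loses at least $R\lambda^2/4$, while (4) with $Q=0$ allows only $(1+o(1))Rd$.

## 5. Lower Bounds

We now show that the main terms of Theorem 2 cannot be improved. Learners in this section are deterministic and choose $M_i\succeq0$ before seeing triplet $i$. They may know $R$ and $T$.

### 5.1. High Dimension

**Theorem 3.** *Let $R=1$ and fix a learner.*

*(a) If $d>T$, there is a sequence of $T$ triplets with the following property. For each $\mu\in[0,1]$, some $Q\succeq0$ has $L=(1-\mu)^2T$ and $\hat L\ge U-2-\ln T$.*

*(b) There is an absolute constant $X_0$ such that the following holds for all integers $b\ge2$, $X\ge X_0$ and $d>X^2b^2$. Some sequence of $(X^2+X)b^2$ triplets and some $Q\succeq0$ satisfy $b\le\|Q\|_{op}\le2b$, $U\ge X^2b^2/4$, and*

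$$\hat L\ge U+\frac1{150}B^2\ln\Big(2+\frac U{B^2}\Big).$$

Part (a) adapts the optimality argument of [3] to PSD competitors. Part (b) shows that the additive term in (4) is the true price of not knowing the best $C$. It applies to arbitrarily large $B$ and arbitrarily large $U/B^2$.

### 5.2. Fixed Dimension

**Theorem 4.** *Fix $d\ge1$, $R>0$ and $\Lambda>0$. Let $\mathcal R_T$ be the minimax regret over sequences of $T$ triplets with $\|V_i\|_F^2\le R$ and competitors $0\preceq Q\preceq\Lambda I$. Then*

$$\lim_{T\to\infty}\frac{\mathcal R_T}{\ln T}=\frac{d(d+1)}2\,(1+\sqrt R\,\Lambda)^2 .$$

*ScaleMix attains this limit without knowing $\Lambda$.*

## 6. Conclusion

Given the norm bound $R$, one learner matches the bound of [18] at its best parameter, up to an additive term that is unavoidable in high dimension. The same learner attains the optimal logarithmic regret in fixed dimension. We have not optimized the constant $c$ or the running time, and we report no experiments.

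## Supplemental Material

### A. Proofs of Lemmas 1 and 2

Write $\delta_i=\langle Q-M_i,V_i\rangle$. If $\ell_i>0$, then $\delta_i=\ell_i-(1-\langle Q,V_i\rangle)\ge\ell_i-\ell_i(Q)$.

**Lemma 1.** Eigenvalue clipping is the Frobenius projection onto $\mathcal K(\beta)$. Therefore

$$\frac R\eta\Big(\|M_i-Q\|_F^2-\|M_{i+1}-Q\|_F^2\Big)\ge2\ell_i\delta_i-\eta\ell_i^2\ge(2-\eta)\ell_i^2-2\ell_i\ell_i(Q).$$

For $\eta<1$, the right side is at least $\ell_i^2-\ell_i^2(Q)/(1-\eta)$. For $\eta=1$ and $\ell_i(Q)=0$, it equals $\ell_i^2$. Sum over $i$ and use $\|M_1-Q\|_F\le\|I-Q\|_F$. ∎

**Lemma 2.** We first show that

$$\ell_i^2-\ell_i^2(Q)\le2\ell_i\delta_i-\ell_i^2\delta_i^2/\beta^2. \tag{6}$$

This is clear if $\ell_i=0$, so let $\ell=\ell_i>0$. If $\langle Q,V_i\rangle\le1$, the left side equals $2\ell\delta_i-\delta_i^2$, and $\ell\le\beta$ gives (6).

Otherwise put $t=\langle Q,V_i\rangle-1>0$. Then $\delta_i=\ell+t$, and (6) reads $\ell(\ell+t)^2\le\beta^2(\ell+2t)$. By (2),

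$$\ell^2+t^2\le(1+\Lambda\nu_-)^2+\Lambda^2\nu_+^2\le\beta^2 .$$

Since $(\ell^2+t^2)(\ell+2t)=\ell(\ell+t)^2+2t^3$, inequality (6) follows.

The projection step gives

$$\|M_{i+1}-Q\|_{A_i}^2\le\|M_i-Q\|_{A_{i-1}}^2+\ell_i^2\delta_i^2/\beta^2-2\ell_i\delta_i+\ell_i^2\langle V_i,A_i^{-1}V_i\rangle .$$

By concavity of $\ln\det$, the last term is at most $\beta^2\ln(\det A_i/\det A_{i-1})$. Also $R\|M_1-Q\|_F^2\le dR\Lambda^2\le n\beta^2$, and $\operatorname{tr}(A_T/R)\le n+\hat L/\beta^2$.

Put $x=\hat L/(n\beta^2)$ and $y=L/(n\beta^2)$. Summing and using (6), we obtain $x\le y+1+\ln(1+x)$. As $\ln(1+x)\le(1+x)/e$, this gives $1+x\le1.6(2+y)$. Substituting back yields $x-y\le\ln(2+y)+3/2$. ∎

### B. Proof of Proposition 1

**Step 1: the regularizer.** Write $\rho=2^{k-j}$. Since $z\ln z\ge-1/e$, we have $\rho p_k\ln(\rho^2p_k)\ge-1/(e\rho)$. Thus $\psi_j(p)\ge2^{-j}b(p)-1-2/e$, and

$$\psi_j(p)>0\quad\text{whenever } b(p)\ge2^{j+1}. \tag{7}$$

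In particular $\psi_{-1}>0$ everywhere. This function is strictly convex, and its slope from any boundary point toward the uniform vector is $-\infty$. The other terms in (3) are finite and convex. So the minimizer in (3) is unique and has positive coordinates.

At the vertex $e_k$, we have $\psi_j\le0$ for $j\ge k$, and $4^j\psi_j\le4^k(2\ln\rho+1)/\rho$ for $j<k$. Summing over $\rho=2,4,8,\dots$ gives

$$\Psi(e_k)\le128(4\ln2+1)4^k\le500\cdot4^k. \tag{8}$$

Let $F_i(q)=\sum_kq_kS_{k,i}+\Psi(q)$ and $\Phi_i=\min F_i$. Then $\Phi_0\ge0$, and $\Phi_T\le S_{k,T}+500\cdot4^k$ by (8). It remains to prove $\Phi_i\ge\Phi_{i-1}+\ell_i^2(M_i)$.

**Step 2: choosing a scale.** Fix $i$ and put $p=p^{(i)}$, $\ell=\ell_i(M_i)$ and $s_k=1-\langle Z_{k,i},V_i\rangle$. By (2), $s_k\le2^k$. The claim is trivial if $\ell=0$, so assume $\ell>0$. Then $\ell=\sum_kp_ks_k\le b(p)\le2^J$.

Take $j=-1$ if $\ell<4$. Otherwise take $j$ with $2^{j+2}\le\ell<2^{j+3}$. In both cases $\ell<2^{j+3}$, and $\psi_j(p)>0$ by (7). Define

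$$\theta=128\cdot4^j\ge2\ell^2,\qquad \theta_k=2^{k-j}\theta\ge\max\{4\ell^2,\ 16\ell\,2^k\}\quad(k>j).$$

Replace $[\psi_j]_+$ by $\psi_j$ in $F_{i-1}$. The resulting function is convex, is at most $F_{i-1}$, and agrees with it near $p$. Hence $p$ minimizes it too. Its excess over its minimum is at least the Bregman divergence of its summand $\theta\psi_j$, which is differentiable at $p$.

Write $\mathrm{kl}(x,y)=x\ln(x/y)-x+y$ and $\bar q=\sum_{k\le j}q_k$. For every probability vector $q$ we obtain

$$F_{i-1}(q)\ge\Phi_{i-1}+\Delta(q),\qquad\Delta(q)=\sum_{k>j}\theta_k\,\mathrm{kl}(q_k,p_k)+\theta\,\mathrm{kl}(\bar q,P_j). \tag{9}$$

The last term is absent when $j=-1$.

**Step 3: one round.** Put $g_k=\ell^2-[s_k]_+^2\le\ell^2$ and $z_k=2\ell(\ell-s_k)$, so that $\sum_kp_kz_k=0$. We claim that

$$\theta_k(e^{g_k/\theta_k}-1)\le z_k\quad(k>j),\qquad\theta(e^{\ell^2/\theta}-1)\le z_k\quad(k\le j). \tag{10}$$

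We use the bound $\tau(e^{\ell^2/\tau}-1)\le1.3\,\ell^2$, valid for $\tau\ge2\ell^2$. There are three cases.

- If $k\le j$, then $s_k\le2^j\le\ell/4$, so $z_k\ge1.5\,\ell^2$.
- If $k>j$ and $s_k<0$, then $g_k=\ell^2$ and $z_k\ge2\ell^2$.
- If $k>j$ and $s_k\ge0$, then $z_k/\theta_k\ge-1/8$. The inequality $\ln(1+x)\ge x-x^2$, valid for $x\ge-1/2$, gives
$$\theta_k\ln(1+z_k/\theta_k)\ge z_k-\frac{4\ell^2(\ell-s_k)^2}{\theta_k}\ge z_k-(\ell-s_k)^2=g_k .$$

This proves (10). Maximizing over $x\ge0$ shows that $xg-\tau\,\mathrm{kl}(x,y)\le\tau y(e^{g/\tau}-1)$. Therefore

$$\sum_kq_kg_k-\Delta(q)\le\sum_{k>j}\theta_kp_k(e^{g_k/\theta_k}-1)+\theta P_j(e^{\ell^2/\theta}-1)\le\sum_kp_kz_k=0 .$$

Together with (9), this gives

$$F_i(q)=F_{i-1}(q)+\ell^2-\sum_kq_kg_k\ge\Phi_{i-1}+\ell^2$$

for all $q$, as required. ∎

### C. Proofs of Theorems 1 and 2

**Reduction to one copy.** Level $0$ has total loss $T$, so $\hat L\le T+500$. This settles $Q=0$, for which $L=T$. It also settles $B>2^J$, since then $T\le B^2$. Otherwise choose $j\in\{1,\dots,J\}$ with $2^{j-1}<B\le2^j$.

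All copies at level $j$ stay in $\mathcal K(2^j)$. The function $s\mapsto\exp(-[s]_+^2/(2\cdot4^j))$ is concave on $(-\infty,2^j]$. By Jensen's inequality, the total weight at level $j$ is multiplied in round $i$ by at most $\exp(-\ell_i^2(Z_{j,i})/(2\cdot4^j))$. Hence a copy with prior $\pi$ and total loss $S$ gives $S_{j,T}\le S+2\cdot4^j\ln(1/\pi)$. By Proposition 1,

$$\hat L\le S+B^2\big(8\ln(1/\pi)+2000\big). \tag{11}$$

Theorem 1 follows from (11) and Lemma 1, applied to $\mathrm{PA}(2^j,\infty)$.

By (2) we also have $S_{j,T}\le4NB^2$, and so $\hat L\le4NB^2+2000B^2$. We may therefore assume $U\le4NB^2$ when proving (4), and $L\le4NB^2$ when proving (5).

**Proof of (4).** Put $X=2+U/B^2\le4N+2$. Let $\omega^*=D/\sqrt L\in[0,\infty]$, with $\omega^*=1$ if $D=L=0$. For any $r\le J$, clip $\omega^*$ to $[1/X,X]$ and round its logarithm to the nearest point of the grid $\omega=2^{m/2^r}$. This $\omega$ is used by the algorithm, and $|m|2^{-r}\le\log_2X+\frac12$. We claim that

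$$L\omega+D^2/\omega\le(2+4^{-r}/8)\,D\sqrt L+2B^2. \tag{12}$$

If no clipping occurs, the left side is at most $2D\sqrt L\cosh(2^{-r-1}\ln2)$, which gives (12). If $\omega^*>X$, then $L\omega\le\sqrt2\,LX\le\sqrt2\,D\sqrt L$ and $D^2/\omega\le\sqrt2\,D^2/X\le\sqrt2\,B^2$. The case $\omega^*<1/X$ is symmetric.

Choose the least $r\ge0$ with $4^r\ge U/(4B^2)$. Then $r\le J$ and $4^r\le X$. Since $D\sqrt L\le U/4$, Lemma 1 and (12) give $S\le U+3B^2$. Also $\ln(1/\pi)=O(\ln X)$. Now (11) proves (4).

**Proof of (5).** Put $y=L/(nB^2)\le4N$, and choose the least $r\ge0$ with $2^r\ge\ln(2+y)$. Level $j$ contains a copy $\mathrm{NS}(\beta)$ with $B\le\beta\le(1+2^{-r})B$ and $\pi=4^{-r-1}$. Lemma 2 gives

$$S\le L+(1+3\cdot2^{-r})\,nB^2\big(\ln(2+y)+\tfrac32\big)\le L+nB^2\ln(2+y)+9nB^2 .$$

Since $\ln(1/\pi)=O(1+\ln\ln(3+y))$, inequality (11) proves (5). ∎

### D. A One-Dimensional Game

Every symmetric matrix with at most one positive and one negative eigenvalue is a triplet matrix. For a unit vector $u$ and $0<\varepsilon<1$, we use the two matrices $\varepsilon\sqrt R\,uu^T$ and $-\sqrt R\,uu^T$. In the coordinate $x=\sqrt R\,u^TMu\ge0$, their losses are $[1-\varepsilon x]_+^2$ and $(1+x)^2$.

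**Lemma 3.** *Let $0<x_0<x_1<1/\varepsilon$. There are a random $x\in[x_0,x_1]$ and a random sequence of $m$ such losses with two properties. The expected total loss of $x$ is at most $m$. Every learner has expected regret against $x$ at least*

$$(1-\varepsilon)^2(1-\varepsilon x_1)\frac{(1+x_0)^3}{1+x_1}\,\ln\Big(1+\frac{m\varepsilon(x_1-x_0)^2}{4\pi^2(1+x_0)^3}\Big).$$

*Proof.* Draw $x$ from the squared-cosine density on $[x_0,x_1]$ that vanishes at both ends. Its Fisher information is $I_0=4\pi^2/(x_1-x_0)^2$. Put $\kappa=1+(1-\varepsilon)x$. Given $x$, draw the rounds independently, using the second loss with probability

$$p=\frac{\varepsilon(1-\varepsilon x)}{(1+\varepsilon)\kappa}.$$

Reducing a prediction to at most $1/\varepsilon$ cannot increase its loss, so consider predictions $y\in[0,1/\varepsilon]$. The expected loss $(1-p)(1-\varepsilon y)^2+p(1+y)^2$ is minimized at $y=x$. It exceeds its minimum by $(\varepsilon/\kappa)(y-x)^2$, and $\varepsilon/\kappa\ge\varepsilon/(1+x_1)$. The minimum is at most $1$, the value at $y=0$.

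One round carries Fisher information about $x$ equal to

$$\frac{p'(x)^2}{p(1-p)}=\frac{\varepsilon}{\kappa^2(1-\varepsilon x)(1+x)}\le I_1:=\frac{\varepsilon}{(1-\varepsilon)^2(1-\varepsilon x_1)(1+x_0)^3}.$$

The van Trees inequality [7] applies to a smooth model with a smooth prior vanishing at the endpoints. It bounds the mean squared error of any estimator below by the reciprocal of the prior information plus the expected sample information. After $t$ rounds it gives $\mathbb E(y-x)^2\ge1/(I_0+tI_1)$. Finally,

$$\sum_{t=0}^{m-1}\frac1{I_0+tI_1}\ge\frac1{I_1}\ln\Big(1+\frac{mI_1}{I_0}\Big),$$

and $I_1\ge\varepsilon/(1+x_0)^3$. ∎

### E. Proof of Theorem 3

**Part (a).** Let $e_0,\dots,e_T$ be orthonormal, and put $w_0=e_0$. In round $t$, let $u_t=w_{t-1}/\|w_{t-1}\|$ and

$$V_t=\frac{\xi_t}{\sqrt2}(u_te_t^T+e_tu_t^T),\qquad w_t=w_{t-1}+\frac{\xi_te_t}{\sqrt2\,\|w_{t-1}\|}.$$

Choose the sign $\xi_t$ so that $\langle M_t,V_t\rangle\le0$. Then $\hat L\ge T$.

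Put $w=w_T$ and $\rho=\|w\|^2$. Each $V_t$ has norm $1$ and trace $0$, and $\langle ww^T,V_t\rangle=1$. The recursion $\|w_t\|^4=\|w_{t-1}\|^4+1+1/(4\|w_{t-1}\|^4)$ gives

$$T\le\rho^2\le T+2+\ln T. \tag{13}$$

The matrix $Q=I+\mu ww^T$ has $L=(1-\mu)^2T$ and $D=\mu\rho$. Hence $U\le\rho^2$, which proves (a).

**Part (b).** Assume $X\ge4$. First play the sequence from (a) for $T_1=X^2b^2$ rounds, and put $u=w/\|w\|$. Then play the game of Lemma 3 along $u$, with

$$m=Xb^2,\qquad x_0=b,\qquad x_1=2b,\qquad\varepsilon=\frac1{4b}.$$

Take $Q=I+(x-1)uu^T$. Then $\|Q\|_{op}=x$, $D=x-1\le2b$, and $b^2\le B^2\le7b^2$. Let $L_1$ and $L_2$ be the losses of $Q$ in the two phases.

We have $\sqrt{L_1}=\sqrt{T_1}\,(1-D/\rho)\ge Xb/2$, so $U\ge X^2b^2/4$. By (13),

$$\sqrt{L_1}+D\le\sqrt{T_1}+\frac{D(2+\ln T_1)}{2T_1}\le\sqrt{T_1}+\frac D{\sqrt{T_1}}.$$

Thus $(\sqrt{L_1}+D)^2\le T_1+4b+1\le T_1+3b^2$. By concavity of the square root,

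$$U\le(\sqrt{L_1}+D)^2+L_2\Big(1+\frac D{\sqrt{L_1}}\Big)\le T_1+3b^2+L_2\Big(1+\frac4X\Big).$$

Since $\mathbb EL_2\le Xb^2$, it follows that

$$\mathbb EU\le T_1+\mathbb EL_2+7b^2\le(X^2+X+7)\,b^2 .$$

Lemma 3 gives $\mathbb E\hat L\ge T_1+\mathbb EL_2+\frac{b^2}6\ln(1+X/540)$. So $\mathbb E(\hat L-U)\ge\frac{b^2}7\ln X$ once $X$ exceeds an absolute constant. On the other hand, Jensen's inequality gives

$$\mathbb E\big[B^2\ln(2+U/B^2)\big]\le7b^2\ln(X^2+X+9)\le21b^2\ln X .$$

As $21/150<1/7$, some outcome satisfies the claimed inequality. ∎

### F. Proof of Theorem 4

For the upper bound, use (5) with $B\le1+\sqrt R\Lambda$ and $L\le TB^2$.

For the lower bound, let $u_1,\dots,u_n$ be the unit vectors $e_a$ and $(e_a+e_{a'})/\sqrt2$ with $a<a'$. The matrices $u_ku_k^T$ form a basis of the symmetric matrices. Hence $Q\mapsto(\sqrt R\,u_k^TQu_k)_{k\le n}$ is a linear isomorphism onto $\mathbb R^n$.

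Fix $0<\Lambda'<\Lambda$. The matrix $\Lambda'I$ is interior to the competitor class. So if $[x_0,x_1]$ is a sufficiently short interval around $\sqrt R\Lambda'$, every point of $[x_0,x_1]^n$ corresponds to an admissible $Q$.

Play $n$ independent copies of the game in Lemma 3 in turn, one along each $u_k$, with $m=\lfloor T/n\rfloor$. Fill any remaining rounds with $V=0$, which adds no regret. The $n$ hidden values define one admissible competitor, and the expected regrets add. Therefore

$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\ln T}\ge n(1-\varepsilon)^2(1-\varepsilon x_1)\frac{(1+x_0)^3}{1+x_1}.$$

Let $\varepsilon\to0$, then shrink the interval, and finally let $\Lambda'\to\Lambda$. ∎
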